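\documentclass[12pt]{elsarticle}
\usepackage{amssymb,amsthm,amsmath,mathrsfs}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{asu}{Assumption}
\newtheorem{col}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{nota}{Notation}
\newcommand{\F}{\mathscr{F}}
\newcommand{\Nb}{\mathscr{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\begin{frontmatter}

\title{Edge-based adaptive algorithms for synchronization of QUAD systems on directed networks with a spanning tree: convergence and a counterexample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study networks of identical QUAD systems with positive semi-definite inner coupling, in which each directed edge increases its own weight according to the squared disagreement across it. If the update is damped by a factor that decays exponentially in the weight, the network synchronizes with bounded weights on every fixed graph with a directed spanning tree. The gains are arbitrary positive numbers, and no eigenvector or other global information is used. The classical undamped update has the same property under an additional one-sided Lipschitz condition, which covers globally Lipschitz nodes and gives consensus of all stabilizable linear agents. Under the QUAD condition alone, the undamped update and every power-damped update can diverge on a strongly connected balanced graph.
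\end{abstract}

\end{frontmatter}

\section{Introduction}

A network of $m$ diffusively coupled identical systems is described by
\begin{equation}\label{model}
\dot z^{i}(t)=\F(z^{i}(t))+\sum_{j\in\Nb(i)}w_{ij}\Gamma[z^{j}(t)-z^{i}(t)],\quad i=1,\cdots,m,
\end{equation}
where $z^{i}\in\R^{n}$, $\Gamma\in\R^{n\times n}$ is the inner coupling matrix, and $\Nb(i)$ is the set of nodes from which node $i$ receives information. Under a QUAD condition on $\F$, constant weights synchronize the network once they are multiplied by a large common factor \cite{Wu,LC}. The required factor depends on the whole graph, so one would like each edge to find its own weight.

The classical update is $\dot w_{ij}=a_{ij}[z^{i}-z^{j}]^{T}P\Gamma[z^{i}-z^{j}]$, where $P$ is the matrix in the QUAD condition. It is well understood on undirected graphs with $w_{ij}=w_{ji}$; see \cite{DBG,Yu12,Li13,SA}. Results for directed graphs use other mechanisms. In \cite{LiuChen}, one coupling strength is adapted for the whole network. In \cite{Yu15,Yue}, a known spanning tree is adapted, and the update of an edge also involves the tree edges that follow it. The protocols of \cite{Li15,LvLi} are fully distributed; they concern linear agents and use node gains with an additional state-dependent part. In \cite{Sun}, node gains are treated by $H$-matrix methods, and an edge-based analogue is suggested.

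The closest work is that of Lu, Liu and Chen \cite{LLC}. They take a strongly connected initial coupling matrix with positive left null vector $\theta$, and choose $a_{ij}=\theta_{i}^{-1}$ in the classical update. Their Theorem 1 asserts synchronization under a generalized QUAD condition that allows a singular $\Gamma$. This result has two restrictions. First, $\theta$ is global information. Second, the proof needs $\theta$ to remain a left null vector for all time. That is guaranteed when $j\in\Nb(i)$ implies $i\in\Nb(j)$, so that every link carries information both ways, but it fails in general for one-way links.

In this paper, we allow one-way links, assume only a directed spanning tree, and let the gains $a_{ij}>0$ be arbitrary. We prove the following.
\begin{enumerate}
\item Multiply the classical update by $e^{-b_{ij}w_{ij}}$, with any $b_{ij}>0$. Then the QUAD inequality used in \cite{LLC} suffices for synchronization with bounded weights (Theorem \ref{main}(i)).
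\item The classical update itself has this property if $\F$ also satisfies a one-sided Lipschitz condition on each eigenspace of $\Gamma$ (Theorem \ref{main}(ii)). In particular, the edge-based protocol of \cite{Li13} for stabilizable linear agents works on every graph with a directed spanning tree.
\item Under the QUAD condition alone, the classical update can diverge, even with $a_{ij}=\theta_i^{-1}$ on a strongly connected balanced graph. No damping factor $w_{ij}^{-p}$ with a fixed $p$ prevents this on all graphs (Theorem \ref{neg}).
\end{enumerate}
We know of no earlier convergence result for the classical update on general directed graphs with singular $\Gamma$. Our proofs do not track the left null vector. They work with pairwise distances, and use two standard tools: coalescing random walks \cite{Lig}, and the fact that averaging does not enlarge the convex hull of the states \cite{Mor}.

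\section{Basic concepts and assumptions}

The graph is fixed, $m\ge2$, $i\notin\Nb(i)$, and $E=\{(i,j):j\in\Nb(i)\}$. It is called \emph{rooted} if there is a node $r$, a root, such that every node $i$ admits a chain $i=i_{0},i_{1},\cdots,i_{k}=r$ with $i_{l+1}\in\Nb(i_{l})$. This means that the graph has a directed spanning tree. The Euclidean norm is written $|\cdot|$.

\begin{asu}\label{a1}
$\F:\R^n\to\R^n$ is locally Lipschitz. There are a symmetric positive definite matrix $P$ and constants $c\ge0$, $\eta>0$, such that $P\Gamma$ is symmetric positive semi-definite and, for all $x,x'\in\R^{n}$,
\begin{equation}\label{quad}
(x-x')^{T}P[\F(x)-\F(x')]\le c(x-x')^{T}P\Gamma(x-x')-\eta|x-x'|^{2}.
\end{equation}
\end{asu}

\begin{rem}
The QUAD condition of \cite{LLC} has a matrix $\Phi$ in place of $c\Gamma$. Combined with Lemma 1 of that paper it gives (\ref{quad}), which is the form used in the proof there. By Young's inequality, the version with $\Phi$ implies (\ref{quad}), with a smaller $\eta$, whenever $\ker(P\Gamma)\subset\ker(P\Phi)$.
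\end{rem}

Under Assumption \ref{a1}, $P^{1/2}\Gamma P^{-1/2}$ is symmetric positive semi-definite. Hence $\Gamma$ is diagonalizable with nonnegative eigenvalues. The next assumption is used only for the classical update.

\begin{asu}\label{a2}
There is $\ell>0$ such that, for the spectral projection $\Pi$ onto each eigenspace of $\Gamma$ and all $x,x'\in\R^{n}$,
\[
(x-x')^{T}P\Pi[\F(x)-\F(x')]\le\ell|x-x'|^{2}.
\]
\end{asu}

\begin{rem}
Assumption \ref{a2} holds if $\F$ is globally Lipschitz. It follows from Assumption \ref{a1} if $\Gamma$ is a multiple of the identity. It also holds if $P$ and $\Gamma$ are diagonal and $\F$ is the sum of a globally Lipschitz map and a map $[f_{1}(x_{1}),\cdots,f_{n}(x_{n})]^{T}$ with nonincreasing $f_{k}$, as in the FitzHugh--Nagumo model.
\end{rem}

\begin{nota}
For a solution with maximal interval $[0,T)$, put
\[
\Delta(t)=\max_{i,j}|z^{i}(t)-z^{j}(t)|,\qquad W(t)=\sum_{(i,j)\in E}w_{ij}(t).
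\]
The solution \emph{synchronizes with bounded weights} if $T=\infty$, $\Delta(t)\to0$, and every $w_{ij}(t)$ has a finite limit.
\end{nota}

\section{Global synchronization analysis of the adaptive algorithm on directed networks}

Consider the algorithm
\begin{align}\label{alg}
\left\{\begin{array}{l}
\dot z^{i}=\F(z^{i})+\sum_{j\in\Nb(i)}w_{ij}\Gamma[z^{j}-z^{i}],\\[2pt]
\dot w_{ij}=a_{ij}e^{-b_{ij}w_{ij}}[z^{i}-z^{j}]^{T}P\Gamma[z^{i}-z^{j}],\quad j\in\Nb(i),
\end{array}\right.
\end{align}
where $a_{ij}>0$, $b_{ij}\ge0$, $w_{ij}(0)\ge0$ and $z^{i}(0)\in\R^n$ are arbitrary. Node $i$ stores $w_{ij}$ and updates it from $z^{i}-z^{j}$ alone.

\begin{thm}\label{main}
Suppose that the graph is rooted and Assumption \ref{a1} holds.
\begin{enumerate}
\item[(i)] If all $b_{ij}>0$, every solution of (\ref{alg}) synchronizes with bounded weights. Moreover,
\[
w_{ij}(t)\le b_{ij}^{-1}\log(1+\Delta(0)^{2})+C,
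\]
where $C$ is independent of $t$ and of the initial states $z^{i}(0)$.
\item[(ii)] If all $b_{ij}=0$ and Assumption \ref{a2} holds, every solution synchronizes with bounded weights.
\item[(iii)] If all $b_{ij}=0$, then, without Assumption \ref{a2}, every solution either synchronizes with bounded weights or satisfies
\[
\lim_{t\to T}W(t)=\infty,\qquad \limsup_{t\to T}\frac{\Delta(t)}{W(t)}>0.
\]
In particular, every solution with bounded $\Delta$ synchronizes with bounded weights.
\end{enumerate}
\end{thm}

The substitution $z\mapsto P^{1/2}z$ preserves the form of (\ref{alg}) and of both assumptions. So in the proof we take $P=I$, and $\Gamma$ is symmetric positive semi-definite. For all pairs of nodes, adjacent or not, define
\[
D_{ij}=|z^{i}-z^{j}|^{2},\quad d_{ij}=|\Gamma^{1/2}(z^{i}-z^{j})|^{2},\quad
s_{ij}(t)=\int_{0}^{t}d_{ij},\quad S=\sum_{i,j}s_{ij}.
\]
For weights $w$ on $E$ and an array $d$ with zero diagonal, introduce the bilinear expression
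\[
Q_{ij}(w,d)=\sum_{k\in\Nb(i)}w_{ik}(d_{kj}-d_{ij}-d_{ik})+\sum_{k\in\Nb(j)}w_{jk}(d_{ik}-d_{ij}-d_{jk}).
\]
From the identity
\begin{equation}\label{polar}
2(z^{i}-z^{j})^{T}\Gamma(z^{k}-z^{i})=d_{kj}-d_{ij}-d_{ik}
\end{equation}
and (\ref{quad}), we obtain for $i\ne j$
\begin{equation}\label{basic}
\dot D_{ij}\le-2\eta D_{ij}+2c\,d_{ij}+Q_{ij}(w,d).
\end{equation}
The letter $C$ denotes constants independent of time. We need four lemmas.

\begin{lem}\label{close}
If $S$ is bounded on $[0,T)$, the solution synchronizes with bounded weights.
\end{lem}

\begin{proof}
Since $0\le\dot w_{ij}\le a_{ij}d_{ij}$, the weights are monotone and bounded. Then (\ref{basic}) gives $\dot D_{ij}\le-2\eta D_{ij}+C\dot S$. So all $D_{ij}$, and hence all coupling terms, are bounded. Taking $x'=0$ in (\ref{quad}), we get $\frac{d}{dt}|z^{i}|^{2}\le C(1+|z^{i}|^{2})$, and thus $T=\infty$. Finally,
\[
D_{ij}(t)\le e^{-2\eta t}D_{ij}(0)+C\int_{0}^{t}e^{-2\eta(t-s)}\dot S(s)\,ds\to0,
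\]
because $\dot S$ is integrable.
\end{proof}

\begin{lem}\label{walk}
Let the graph be rooted, and let $\kappa_{ij}>0$, $(i,j)\in E$, be constants. There are $\mu_{ij}\ge0$ such that every nonnegative array $d$ with zero diagonal satisfies
\[
\sum_{i\ne j}\mu_{ij}Q_{ij}(\kappa,d)\le-\sum_{i\ne j}d_{ij}.
\]
\end{lem}

\begin{proof}
On arrays indexed by ordered pairs $i\ne j$, extended by zero to the diagonal, define
\[
(\mathcal Ad)_{ij}=\sum_{k\in\Nb(i)}\kappa_{ik}(d_{kj}-d_{ij})+\sum_{k\in\Nb(j)}\kappa_{jk}(d_{ik}-d_{ij}).
\]
This is the generator of two independent random walks with rates $\kappa$, killed when they meet. From every pair they meet with positive probability, since first one and then the other can move to a root. Hence the nonnegative matrix $e^{t\mathcal A}$ decays exponentially, and $-\mathcal A^{-1}=\int_{0}^{\infty}e^{t\mathcal A}dt$ has nonnegative entries. Take $\mu^{T}=-\mathbf 1^{T}\mathcal A^{-1}$ and use $Q_{ij}(\kappa,d)\le(\mathcal Ad)_{ij}$.
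\end{proof}

Lemma \ref{walk} supplies a pairwise Lyapunov function for constant weights, of the kind used in \cite{Wu}. Next, let $\mathcal C$ be the closed set of symmetric nonnegative arrays $d$ with zero diagonal such that $\sum_{i,j}d_{ij}=1$ and the numbers $\sqrt{d_{ij}}$ obey the triangle inequality.

\begin{lem}\label{maxp}
Let the graph be rooted, let $d\in\mathcal C$, and let $\omega$ be nonnegative weights on $E$. Suppose that $d_{ik}=0$ on every edge with $\omega_{ik}=0$. Then $Q_{ij}(\omega,d)<0$ for some $i\ne j$.
\end{lem}

\begin{proof}
Suppose that all $Q_{ij}(\omega,d)\ge0$, and let $d_{ij}>0$ be a largest entry of $d$. Then
\[
0\le Q_{ij}(\omega,d)\le-\sum_{k\in\Nb(i)}\omega_{ik}d_{ik}.
\]
Together with the hypothesis, this gives $d_{ik}=0$ for every $k\in\Nb(i)$. By the triangle inequality, $d_{kj}=d_{ij}$ is again a largest entry. Repeating this along a chain to a root $r$ shows that $d_{rj}=d_{jr}$ is a largest entry. The same argument applied to $j$ gives $d_{rr}>0$, a contradiction.
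\end{proof}

\begin{lem}\label{growth}
Under Assumptions \ref{a1} and \ref{a2}, every solution satisfies $\Delta^{2}\le C(1+S)$ on $[0,T)$.
\end{lem}

\begin{proof}
Let $\Pi_{0}$ be the orthogonal projection onto $\ker\Gamma$, possibly zero. Write $x-x'=\delta_{0}+\delta_{1}$ with $\delta_{0}=\Pi_{0}(x-x')$. Put $\lambda=\eta/(2\eta+2\ell)$ and $x''=x'+(1-\lambda)\delta_{0}$. Assumption \ref{a1} for the pair $x'',x'$ and Assumption \ref{a2} for the pair $x,x''$ give
\begin{align*}
\delta_{0}^{T}[\F(x'')-\F(x')]&\le-\eta(1-\lambda)|\delta_{0}|^{2},\\
\delta_{0}^{T}[\F(x)-\F(x'')]&\le\ell\lambda|\delta_{0}|^{2}+\ell\lambda^{-1}|\delta_{1}|^{2}.
\end{align*}
Add these inequalities. Since $|\delta_{1}|^{2}\le C|\Gamma^{1/2}(x-x')|^{2}$ and $\Pi_{0}\Gamma=0$, it follows that
\[
\frac{d}{dt}|\Pi_{0}(z^{i}-z^{j})|^{2}\le-\eta|\Pi_{0}(z^{i}-z^{j})|^{2}+Cd_{ij}.
\]
Integrating, and using $D_{ij}\le|\Pi_{0}(z^{i}-z^{j})|^{2}+Cd_{ij}$, we find
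\begin{equation}\label{intD}
\int_{0}^{t}\Delta^{2}\le C(1+S(t)).
\end{equation}

Now let $\Pi$ be the spectral projection for an eigenvalue $\gamma\ge0$, and put $d^{\Pi}_{ij}=|\Pi(z^{i}-z^{j})|^{2}$. Then $\dot d^{\Pi}_{ij}\le2\ell\Delta^{2}+\gamma Q_{ij}(w,d^{\Pi})$. The last term is nonpositive at a largest entry of $d^{\Pi}$. So the locally Lipschitz function $\max_{i,j}d^{\Pi}_{ij}$ has derivative at most $2\ell\Delta^{2}$ almost everywhere. Integrate, apply (\ref{intD}), and sum over $\Pi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(i) In this part, constants are also independent of the initial states. Put $\kappa_{ij}=1/b_{ij}$. The update integrates to $e^{b_{ij}w_{ij}}=e^{b_{ij}w_{ij}(0)}+a_{ij}b_{ij}s_{ij}$, and so
\begin{equation}\label{logw}
|w_{ij}-\kappa_{ij}\log(1+s_{ij})|\le C.
\end{equation}
Fix $\tau<T$, and set $R=S(\tau)$ and $\rho=\log(1+R)$. On $[0,\tau]$ we compare $w$ with the constant weights $\rho\kappa$. Let $\tilde w=w-\rho\kappa$. Since $\dot s_{kl}=d_{kl}$ and $s_{kl}\le R$, inequality (\ref{logw}) gives, for each edge,
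\begin{align*}
\int_{0}^{\tau}\tilde w_{kl}^{2}d_{kl}\,dt
&\le\int_{0}^{R}\Big(C+\kappa_{kl}\log\frac{1+R}{1+s}\Big)^{2}ds\\
&\le(1+R)\int_{0}^{1}(C-\kappa_{kl}\log u)^{2}du.
\end{align*}
The last integral is finite. By (\ref{polar}),
\[
|Q_{ij}(\tilde w,d)|\le2\sqrt{d_{ij}}\sum_{(k,l)\in E}|\tilde w_{kl}|\sqrt{d_{kl}}.
\]
The Cauchy--Schwarz inequality therefore yields $\int_{0}^{\tau}|Q_{ij}(\tilde w,d)|\,dt\le C(1+R)$.

Define $V=\sum_{i\ne j}\mu_{ij}D_{ij}$, with $\mu$ from Lemma \ref{walk}. By (\ref{basic}),
\[
\dot V\le(C-\rho)\dot S+\sum_{i\ne j}\mu_{ij}Q_{ij}(\tilde w,d)\quad\text{on }[0,\tau].
\]
Integrating and using $V(\tau)\ge0$, we get
\[
R\log(1+R)\le V(0)+C(1+R).
\]
Thus either $\log(1+R)\le C+1$ or $R\le V(0)+C$. In both cases $S(\tau)\le C'(1+\Delta(0)^{2})$, with $C'$ independent of $\tau$. Lemma \ref{close} and (\ref{logw}) prove (i).

(iii) Here $w_{ij}=w_{ij}(0)+a_{ij}s_{ij}$. A rooted graph is connected when directions are ignored, so $d_{ij}\le C\sum_{(k,l)\in E}d_{kl}$ for all pairs. Hence $S\le CW$ and $W\le C(1+S)$. By Lemma \ref{close}, it is enough to exclude the possibility that
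\begin{equation}\label{bad}
S(t)\to\infty\quad\text{and}\quad\Delta(t)/S(t)\to0\qquad(t\to T).
\end{equation}

Assume (\ref{bad}). Let $t(v)$ be the first time at which $S=v$, and define
\[
\sigma^{R}_{ij}(u)=R^{-1}s_{ij}(t(Ru)),\qquad 0\le u\le1,\quad R\ge1.
\]
Then $\sigma^{R}(0)=0$. For $u<u'$, the quotient $[\sigma^{R}(u')-\sigma^{R}(u)]/(u'-u)$ belongs to $\mathcal C$: its entries sum to one, and the triangle inequality is that of $L^{2}$. In particular, each $\sigma_{ij}^{R}$ is nondecreasing and $1$-Lipschitz. By the Arzel\`a--Ascoli theorem, $\sigma^{R}\to\sigma$ uniformly along a sequence $R\to\infty$. Fix a point $u\in(0,1)$ at which the Lipschitz function $\sigma$ is differentiable. Since $\mathcal C$ is closed, $\sigma'(u)\in\mathcal C$.

Put $\omega^{R}_{kl}=a_{kl}\sigma^{R}_{kl}(u)$ and $\omega_{kl}=a_{kl}\sigma_{kl}(u)$, and take $0<\delta<1-u$. On the interval $[t(Ru),t(Ru+R\delta)]$ we have
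\[
|R^{-1}w_{kl}-\omega^{R}_{kl}|\le C(\delta+R^{-1}).
\]
Integrate (\ref{basic}) over this interval and divide by $R^{2}$. Since $D_{ij}\ge0$, this gives
\[
-\frac{D_{ij}(t(Ru))}{R^{2}}\le Q_{ij}\big(\omega^{R},\sigma^{R}(u+\delta)-\sigma^{R}(u)\big)+C\delta(\delta+R^{-1}),
\]
with $C$ independent of $R$ and $\delta$. By (\ref{bad}), the left side tends to zero as $R\to\infty$. Pass to this limit, divide by $\delta$, and let $\delta\to0$. We obtain
\[
Q_{ij}(\omega,\sigma'(u))\ge0\quad\text{for all }i\ne j.
\]
If $\omega_{kl}=0$, then $\sigma_{kl}$ vanishes on $[0,u]$, so $\sigma'_{kl}(u)=0$. This contradicts Lemma \ref{maxp}, and (iii) follows.

(ii) If $S$ were unbounded, Lemma \ref{growth} would imply (\ref{bad}), which was just excluded. Hence Lemma \ref{close} applies.
\end{proof}

\begin{rem}
The graph condition cannot be weakened. A graph without a root has two disjoint nonempty sets of nodes, each receiving nothing from outside itself. For $\F=0$ and $\Gamma=I$, these sets can stay at two different constant values.
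\end{rem}

\begin{rem}
The argument also covers the two-way setting of \cite{LLC}, without Assumption \ref{a2}. There $\theta$ stays a left null vector, so the coupling does not increase $\sum_{i,j}\theta_{i}\theta_{j}D_{ij}$. Then (\ref{quad}) gives $\Delta^{2}\le C(1+S)$ directly.
\end{rem}

\section{Divergence of undamped and power-damped algorithms}

We now show that Assumption \ref{a2} cannot be deleted from Theorem \ref{main}(ii), and that the exponential in Theorem \ref{main}(i) cannot be replaced by a power. Consider (\ref{model}) with
\begin{equation}\label{power}
\dot w_{ij}=a\,w_{ij}^{-p}[z^{i}-z^{j}]^{T}\Gamma[z^{i}-z^{j}],\qquad w_{ij}(0)=1,\quad j\in\Nb(i).
\end{equation}

\begin{thm}\label{neg}
For every $p\ge0$ there is a strongly connected graph, with three incoming and three outgoing edges at each node, that has the following property. For every $a>0$ there are $\F$ and $\Gamma=\mathrm{diag}(I_{4},0)$, satisfying Assumption \ref{a1} with $P=I$, such that (\ref{model}), (\ref{power}) has a solution on $[0,\infty)$ along which all weights and all distances $|z^{i}-z^{j}|$, $i\ne j$, grow exponentially.
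\end{thm}

We will prescribe three travelling waves in the coupled coordinates. The weights they generate oscillate in such a way that the coupling, averaged over time, pushes the nodes apart. We then build a QUAD field that stores this gain in the uncoupled coordinates.

\begin{proof}
Replacing $z$ by $\lambda z$ and $\F$ by $\lambda\F(\cdot/\lambda)$ preserves Assumption \ref{a1} and changes $a$ into $a/\lambda^{2}$. So it suffices to treat one value of $a$. Let $N$ be a large integer, and put
\[
\gamma=\frac1{p+1},\qquad h=\frac{2\pi}{N},\qquad\ep=\sqrt h.
\]
Constants in $O(\cdot)$ may depend on $p$, but not on $N$ or on $t\ge0$. For functions of $\phi\in\mathbb T^{3}=(\R/2\pi\mathbb Z)^{3}$, these estimates are in the $C^{1}(\mathbb T^{3})$ norm.

\emph{Step 1. The graph and the weights.}
Let
\[
v_{1}=(-2,1,1),\qquad v_{2}=(1,-2,1),\qquad v_{3}=(1,1,-2).
\]
Their components satisfy
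\begin{equation}\label{moments}
\sum_{k}v_{kq}=0,\qquad
\sum_{k}v_{kl}^{2}v_{kq}=\begin{cases}-6,&l=q,\\3,&l\ne q.\end{cases}
\end{equation}
The nodes are the elements $\phi$ of the finite subgroup of $\mathbb T^{3}$ generated by the $hv_{k}$, and $\Nb(\phi)=\{\phi+hv_{k}:k=1,2,3\}$. For $N\ge4$, this graph is strongly connected and all its in-degrees and out-degrees equal three.

For every $\phi\in\mathbb T^{3}$ and $l=1,2,3$, put
\[
\alpha_{l}=\phi_{l}-lt,\qquad y_{l}(t,\phi)=e^{\ep t/2}\cos\alpha_{l}.
\]
Write $\nabla_{k}y=y(t,\phi+hv_{k})-y(t,\phi)$ and $c_{kl}=1-\cos(hv_{kl})$. Then
\[
|\nabla_{k}y|^{2}=e^{\ep t}\sum_{l}c_{kl}[1-\cos(2\alpha_{l}+hv_{kl})].
\]
The sum $c_{*}=\sum_{l}c_{kl}$ is independent of $k$, and $c_{kl}/c_{*}=v_{kl}^{2}/6+O(h^{2})$. Choose $a=\gamma\ep/c_{*}$. The solution of $\dot w_{k}=aw_{k}^{-p}|\nabla_{k}y|^{2}$, $w_{k}(0)=1$, is
\begin{equation}\label{wk}
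w_{k}(t,\phi)=\Big(1+\frac{\ep}{c_{*}}\int_{0}^{t}|\nabla_{k}y|^{2}ds\Big)^{\gamma}=e^{\gamma\ep t}(1+\ep u_{k})^{\gamma},
\end{equation}
where direct integration gives
\begin{align*}
u_{k}&=-e^{-\ep t}\sum_{l}\frac{c_{kl}}{c_{*}}\int_{0}^{t}e^{\ep s}\cos(2\phi_{l}-2ls+hv_{kl})\,ds\\
&=\sum_{l}\frac{v_{kl}^{2}}{12\,l}\big(\sin2\alpha_{l}-e^{-\ep t}\sin2\phi_{l}\big)+O(\ep).
\end{align*}

The coupling term is $g=\sum_{k}w_{k}\nabla_{k}y$. We have
\[
\nabla_{k}y_{q}=e^{\ep t/2}[-hv_{kq}\sin\alpha_{q}+O(h^{2})],\qquad
(1+\ep u_{k})^{\gamma}=1+\gamma\ep u_{k}+O(\ep^{2}).
\]
Set $\varrho(t)=\frac14\gamma\ep h\,e^{(1+\gamma)\ep t}$. Using (\ref{moments}) and $h=\ep^{2}$, we obtain
\begin{equation}\label{force}
g=e^{-\ep t/2}\varrho\,[g^{0}+e^{-\ep t}g^{1}+r],\qquad r=O(\ep),
\end{equation}
with
\begin{align*}
g^{0}_{q}&=\frac1q(\cos\alpha_{q}-\cos3\alpha_{q})-\sum_{l\ne q}\frac1l\sin2\alpha_{l}\sin\alpha_{q},\\
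g^{1}_{q}&=\Big(-\frac2q\sin2\phi_{q}+\sum_{l\ne q}\frac1l\sin2\phi_{l}\Big)\sin\alpha_{q}.
\end{align*}

\emph{Step 2. The averaged effect of the coupling.}
Let $\xi(\phi)=(\xi',\xi'')\in\R^{\nu}$ list a fixed basis of the real trigonometric polynomials on $\mathbb T^{3}$ of total degree at most three, beginning with $\xi'=(\cos\phi_{l},\sin\phi_{l})_{l=1}^{3}\in\R^{6}$. We split any $\zeta\in\R^{\nu}$ as $(\zeta',\zeta'')$ in the same way. There are $2\pi$-periodic $3\times\nu$ matrices $Y_{0},K_{0},K_{1}$, independent of $N$, such that
\[
y=Y\xi\ \text{ with }\ Y=e^{\ep t/2}Y_{0}(t),\qquad g^{0}=K_{0}(t)\xi,\qquad g^{1}=K_{1}(t)\xi.
\]
Put $J_{k}=Y_{0}^{T}K_{k}+K_{k}^{T}Y_{0}$ for $k=0,1$, and let $\bar J$ be the mean of $J_{0}$ over a period.

Row $q$ of $Y_{0}$ has time frequency $q$. Row $q$ of $K_{0}$ is $1/q$ times that row, plus terms with frequencies $3q$ and $|2l\pm q|$, $l\ne q$. None of these frequencies equals $q$. Hence
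\begin{equation}\label{mean}
\zeta^{T}\bar J\zeta=\sum_{q=1}^{3}\frac1q(\zeta_{2q-1}^{2}+\zeta_{2q}^{2})\ge\frac13|\zeta'|^{2}.
\end{equation}

\emph{Step 3. The trajectories.}
The matrix $\tilde J(t)=\int_{0}^{t}(J_{0}-\bar J)\,ds$ is periodic and independent of $N$. With $\Lambda=2+\max_t\|\tilde J(t)\|$, define
\[
G(t)=\varrho(t)[\Lambda I+\tilde J(t)]+\int_{0}^{t}\varrho(s)e^{-\ep s}J_{1}(s)\,ds+\Lambda_{N}I.
\]
For fixed $N$, the integral and $Y^{T}Y$ are both $o(\varrho(t))$ as $t\to\infty$. So we can choose constants $\Lambda_{N}$ and $C_N$ such that, for all $t\ge0$,
\begin{equation}\label{Gbound}
Y^{T}Y+\varrho I\le G\le C_{N}\varrho I.
\end{equation}
The constant $\Lambda_{N}$ disappears on differentiation, and $\dot\varrho=O(\ep)\varrho$. Thus
\begin{equation}\label{Gdot}
\dot G=\varrho\,[J_{0}+e^{-\ep t}J_{1}-\bar J+O(\ep)].
\end{equation}
Define
\[
M(t)=\begin{pmatrix}Y\\(G-Y^{T}Y)^{1/2}\end{pmatrix},\qquad x^{\phi}(t)=M(t)\xi(\phi)\in\R^{3+\nu}.
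\]
Then $M^{T}M=G$, and the first three coordinates of $x^{\phi}$ are $y(t,\phi)$.

\emph{Step 4. A contracting time-dependent field.}
We extend a smooth function $f$ on $\mathbb T^{3}$ to $\R^{6}$ as follows. Evaluate $f$ at the three polar angles of $\zeta'$, and multiply by a fixed smooth cut-off function of the three radii, supported in $[\frac12,2]^{3}$ and equal to one at $(1,1,1)$. The extension takes the value $f(\phi)$ at $\xi'(\phi)$, and its Lipschitz constant is at most a fixed multiple of $\|f\|_{C^{1}}$.

Let $\Psi$ and $\hat r(t,\cdot)$ be the extensions of $\xi''$ and $r(t,\cdot)$. Let $L_{0}\ge1$ be a Lipschitz constant of $\Psi$, and put $\beta=1/(6L_{0}^{2})$. These two numbers are independent of $N$. Define
\begin{align*}
\hat g(t,\zeta)&=e^{-\ep t/2}\varrho\,[(K_{0}+e^{-\ep t}K_{1})\zeta+\hat r(t,\zeta')],\\
H_{0}(t,\zeta)&=\dot M\zeta-\begin{pmatrix}\hat g(t,\zeta)\\0\end{pmatrix}
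-\beta\varrho\,MG^{-1}\begin{pmatrix}0\\\zeta''-\Psi(\zeta')\end{pmatrix}.
\end{align*}
Write $\delta$ for the difference between values at two points at the same time. By (\ref{Gdot}) and (\ref{mean}),
\begin{align*}
(M\delta\zeta)^{T}\delta H_{0}
&=\tfrac12\delta\zeta^{T}\dot G\,\delta\zeta-(Y\delta\zeta)^{T}\delta\hat g-\beta\varrho\,(\delta\zeta'')^{T}(\delta\zeta''-\delta\Psi)\\
&\le\varrho\Big[-\tfrac16|\delta\zeta'|^{2}+O(\ep)|\delta\zeta|^{2}-\tfrac\beta2|\delta\zeta''|^{2}+\tfrac{\beta L_{0}^{2}}2|\delta\zeta'|^{2}\Big]\\
&\le-\tfrac\beta4\varrho\,|\delta\zeta|^{2},
\end{align*}
provided $N$ is large. Fix such an $N$, large enough also that $|\ep u_{k}|\le\frac12$. From now on, constants may depend on $N$.

All derivatives of $Y$, $G$ and $r$ grow at most exponentially in $t$. By (\ref{Gbound}), $G$ and $G-Y^{T}Y$ are bounded below by $\varrho(0)I$. Hence $G^{-1}$, $M$ and their derivatives also grow at most exponentially. In particular, $H_{0}(t,\cdot)$ has Lipschitz constant at most $C_{0}e^{C_{0}t}$ for some $C_{0}$.

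Decompose $x\in\R^{3+\nu}$ orthogonally as $x=M\zeta+\chi$, where $\zeta=G^{-1}M^{T}x$, and set
\[
H(t,x)=H_{0}(t,\zeta)-\Big(1+\frac{2C_{0}^{2}e^{2C_{0}t}}{\beta\varrho}\Big)\chi.
\]
Apply Young's inequality to $\delta\chi^{T}\delta H_{0}$, and then use (\ref{Gbound}). For some $\kappa\in(0,1]$, this gives
\begin{equation}\label{contr}
\delta x^{T}\delta H\le-\tfrac\beta8\varrho\,|\delta\zeta|^{2}-|\delta\chi|^{2}\le-\kappa|\delta x|^{2}.
\end{equation}
At $x=x^{\phi}(t)$ we have $\zeta=\xi(\phi)$, $\chi=0$ and $\zeta''=\Psi(\zeta')$. So (\ref{force}) yields
\begin{equation}\label{solves}
\dot x^{\phi}=H(t,x^{\phi})+\begin{pmatrix}\sum_{k}w_{k}\nabla_{k}y\\0\end{pmatrix}.
\end{equation}

\emph{Step 5. Removal of the time dependence.}
Choose $C_{1}>0$ such that, for all $t\ge0$, $x$ and $\phi$,
\[
|\partial_{t}H(t,x)|\le C_{1}e^{C_{1}t}(1+|x|),\qquad|x^{\phi}(t)|^{2}\le C_{1}e^{C_{1}t}.
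\]
For $z=(\vartheta,x)\in\R\times\R^{3+\nu}$, define
\begin{gather*}
\tilde H(z)=H\Big(\frac{\log\max\{\vartheta,1\}}{2C_{1}},x\Big),\qquad
\psi(z)=\max\{|x|^{2}-C_{1}\vartheta,0\},\\
\F(z)=\begin{pmatrix}2C_{1}\vartheta\\\tilde H(z)\end{pmatrix}-\operatorname{grad}\frac{\psi(z)^{2}}2.
\end{gather*}
This field is locally Lipschitz. It is smooth off the two hypersurfaces $\vartheta=1$ and $|x|^{2}=C_{1}\vartheta$. Off these, the Hessian of $\psi^{2}/2$ is at least $2\psi\,\mathrm{diag}(0,I)$. Also $\partial_{\vartheta}\tilde H=0$ for $\vartheta<1$, while for $\vartheta>1$,
\[
|\partial_{\vartheta}\tilde H|^{2}\le\frac{1+|x|^{2}}{2\vartheta}\le C_{2}(1+\psi),\qquad C_2=1+C_1.
\]
By (\ref{contr}), the quadratic form of the Jacobian of $\F$ on a vector $(e_{0},e)\in\R\times\R^{3+\nu}$ is therefore at most
\[
2C_{1}e_{0}^{2}-(\kappa+2\psi)|e|^{2}+\sqrt{C_{2}(1+\psi)}\,|e_{0}||e|
\le\Big(2C_{1}+\frac{C_{2}}{2\kappa}\Big)e_{0}^{2}-\frac\kappa2|e|^{2}.
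\]
A segment with endpoints off the two hypersurfaces meets them at most three times. Integration along such segments, followed by continuity, proves (\ref{quad}) with $P=I$ and $\Gamma=\mathrm{diag}(I_{4},0)$.

Finally, put $z^{\phi}(t)=(e^{2C_{1}t},x^{\phi}(t))$. Along these curves $\psi=0$. The first coordinate is common to all nodes, so it contributes neither to the coupling nor to the update. By (\ref{wk}) and (\ref{solves}), the $z^{\phi}$ and the weights $w_{k}(t,\phi)$ solve (\ref{model}), (\ref{power}). The weights have order $e^{\gamma\ep t}$. By (\ref{Gbound}) and the injectivity of $\xi$, the squared distance between any two distinct nodes has order $e^{(1+\gamma)\ep t}$.
\end{proof}

\begin{rem}
For $p=0$, both $\Delta$ and $W$ have order $e^{\ep t}$, so the second alternative of Theorem \ref{main}(iii) occurs. The initial coupling matrix is balanced, so $\theta_{i}=1/m$, and $a=m$ gives the update of \cite{LLC}. The assumptions of that paper hold with $\Phi=c\Gamma$. Thus its Theorem 1 does not hold for one-way links, that is, when $\Nb(i)$ is read as the set of in-neighbours in a general strongly connected graph.
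\end{rem}

\section{Adaptive pinning synchronization with one controller}

As in \cite{Pin}, let a target $z^{0}(t)$ solve $\dot z^{0}=\F(z^{0})$, and let only node $1$ observe it. Add $0$ to $\Nb(1)$, and update $w_{10}$ in the same way as the other weights in (\ref{alg}).

\begin{col}
Suppose that node $1$ is a root and Assumption \ref{a1} holds. Suppose also that either all $b_{ij}>0$, or all $b_{ij}=0$ and Assumption \ref{a2} holds. Then $z^{i}(t)-z^{0}(t)\to0$ for every $i$, and all weights have finite limits.
\end{col}

\begin{proof}
Treat the target as a node with $\Nb(0)=\emptyset$. It is a root of the enlarged graph, so Theorem \ref{main} applies.
\end{proof}

\section{Application to consensus of multi-agent systems}

Consider agents $\dot z^{i}=Az^{i}+Bu^{i}$ with $(A,B)$ stabilizable. Let $P$ be the positive definite solution of the Riccati equation
\[
PA+A^{T}P-PBB^{T}P+I=0.
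\]

\begin{col}
On every rooted graph, and for all $a_{ij}>0$ and $w_{ij}(0)\ge0$, the protocol
\[
u^{i}=B^{T}P\sum_{j\in\Nb(i)}w_{ij}(z^{j}-z^{i}),\qquad\dot w_{ij}=a_{ij}|B^{T}P(z^{i}-z^{j})|^{2}
\]
reaches consensus from all initial states, and all weights have finite limits.
\end{col}

\begin{proof}
Take $\F(z)=Az$ and $\Gamma=BB^{T}P$. Assumption \ref{a1} holds with $c=\eta=\frac12$, and Assumption \ref{a2} holds by linearity. Apply Theorem \ref{main}(ii).
\end{proof}

\section{Anti-synchronization}

Give each edge a sign $\varsigma_{ij}=\pm1$. Assume structural balance, that is, $\varsigma_{ij}=\varsigma_{i}\varsigma_{j}$ for some node signs $\varsigma_{i}=\pm1$. Replace $z^{j}$ by $\varsigma_{ij}z^{j}$ in both equations of (\ref{alg}).

\begin{col}
If $\F$ is odd and the hypotheses of Theorem \ref{main}(i) or (ii) hold, then $\varsigma_{i}z^{i}(t)-\varsigma_{j}z^{j}(t)\to0$ for all $i,j$, and all weights have finite limits.
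\end{col}

\begin{proof}
After the gauge transformation $\hat z^{i}=\varsigma_{i}z^{i}$ of \cite{Alt}, the system is (\ref{alg}).
\end{proof}

\section{Conclusions}

For QUAD nodes on a fixed graph with a directed spanning tree, edge weights can be adapted without the left eigenvector and without two-way links. Exponential damping of the update, at any positive rates, gives synchronization with bounded weights. The classical update does so under a one-sided Lipschitz condition on the eigenspaces of $\Gamma$, and along every solution with bounded disagreement. Under the QUAD condition alone it can diverge, as can each power-damped update. The convergence results carry over to pinning control, to consensus of stabilizable linear agents, and to anti-synchronization of odd systems on structurally balanced graphs.

\end{document}
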